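# Coverage of the uncorrected residual bootstrap for Lasso estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual bootstrap is inconsistent for the distribution of the Lasso estimator, and it is therefore usually corrected before use. We show that confidence regions in the prediction norm need no correction. In fixed dimension, the bootstrap ellipsoid has at least its nominal coverage in the limit, for every parameter value and every convex penalty. The main result establishes this coverage for the Lasso with $p\gg n$, up to sparsity $s\log p=o(n)$, under sparse eigenvalue and signal strength conditions and with errors having slightly more than four moments. In that setting the bootstrap radius is also asymptotically equivalent to the oracle radius. Model selection consistency is not required, and the guarantee is uniform over parameter sets on which the distribution of the Lasso need not be consistently estimable. In contrast, Euclidean balls and coordinatewise intervals from the same bootstrap can have limiting coverage arbitrarily close to zero.

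*AMS (2020) Subject Classification:* Primary: 62J07; Secondary: 62F40, 62F25, 62E20.

*Keywords and Phrases:* Confidence ellipsoid; Convex projection; High-dimensional regression; Inconsistent bootstrap.

## 1 Introduction

We work with the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with nonrandom $x_i\in\mathbb R^p$ and iid errors, and with the Lasso estimator of [Tib96],
$$\hat\beta_n=\operatorname*{argmin}_{u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'u)^2+\lambda_n\sum_{j=1}^p|u_j|.\tag{1.2}$$
Confirming a heuristic of [KF00], Chatterjee and Lahiri [CL10] proved that the residual bootstrap distribution of $\hat\beta_n$ has a random limit when $p$ is fixed, $\lambda_n/\sqrt n\to\lambda_0>0$ and some $\beta_j$ is zero. They concluded that the resulting confidence regions and tests cannot attain their nominal levels.

Much of the later work restores consistency by changing the resampling scheme ([CL11], [Cam15], [DL19]) or the estimator ([CL13], [LY13], [DBZ17]). For the Lasso itself with $p>n$, the closest results we know are those of [Zho14], [ZM17] and [CD26]. The first two center the bootstrap at a modified estimator, such as the thresholded Lasso. The theory in [ZM17] requires $s\log p=o(\sqrt n)$, where $s$ is the sparsity, and a split of the coefficients into strong ones and ones of order $o(n^{-1/2})$. The results of [CD26] cover generalized linear models, and require model selection consistency and $s=o(n^{1/3})$.

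All these papers obtain coverage through consistency, which is a stronger property. It is known from other problems that a bootstrap with a random limit can still be valid [CG20]. Thus the inconsistency theorem leaves open whether the ordinary bootstrap region contains $\beta$ with at least the stated probability.

We show that the answer is yes for the prediction ellipsoid, and in general no for Euclidean balls and coordinatewise intervals. Our main result, Theorem 3.2, gives the positive answer up to $s\log p=o(n)$. The bootstrap makes two errors in this range, and both are conservative. First, it is centered at a vector with the wrong zero pattern. A projection inequality shows that this can only increase the prediction norm of the bootstrap error. Second, it resamples residuals in place of errors. With least squares residuals this causes undercoverage in high dimension [EKP18]. We prove that in Lasso residuals the shrinkage bias outweighs the overfitting, whatever the shape of the error distribution.

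Several ingredients come from earlier work. The description of the large-signal error as a distance to a subdifferential is from [OH16]. That the bias of the Lasso dominates its variance was studied in [Bel18] and [vdG18]. Other sources are noted where they are used.

Section 2 defines the bootstrap region, Section 3 states the results, and Section 4 contains the proofs.

## 2 Description of the bootstrap method

We use the residual bootstrap of [Fre81] in the form studied in [CL10]. Let $e_i=y_i-x_i'\hat\beta_n$, with average $\bar e_n$. Draw $e_1^*,\dots,e_n^*$ with replacement from $\{e_i-\bar e_n\}$, and put $y_i^*=x_i'\hat\beta_n+e_i^*$. Let $\beta_n^*$ solve (1.2) for the responses $y_i^*$, with the same $\lambda_n$. Write $\mathbf P_*$ for probability given the data, and set
$$T_n=\sqrt n(\hat\beta_n-\beta),\qquad T_n^*=\sqrt n(\beta_n^*-\hat\beta_n).$$

Let $\mathbf C_n=n^{-1}\sum_ix_ix_i'$, and define the prediction (semi)norm $\|u\|_n=(u'\mathbf C_nu)^{1/2}$. The Euclidean norm is $\|\cdot\|$. Fix $\alpha\in(0,1)$, and let $\hat q_n$ be the $(1-\alpha)$-quantile of $\|T_n^*\|_n$ under $\mathbf P_*$. The bootstrap ellipsoid is
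$$\mathcal E_n=\{u\in\mathbb R^p:\sqrt n\,\|\hat\beta_n-u\|_n\le\hat q_n\}.\tag{2.1}$$
Equivalently, it is a confidence ball for the mean vector $(x_i'\beta)_{i\le n}$. It depends only on fitted values, which are unique even when the minimizer in (1.2) is not.

We compare $\hat q_n$ with the *oracle radius* $q_n$, the $(1-\alpha)$-quantile of the true distribution of $\|T_n\|_n$.

## 3 Main results

We begin under the conditions of [CL10].

**Theorem 3.1** (COVERAGE IN FIXED DIMENSION). *Let $p$ and $\beta$ be fixed, and suppose that*

(C.1) $\mathbf C_n\to\mathbf C$, *a positive definite matrix, and* $n^{-1}\sum_i\|x_i\|^3=O(1)$.

(C.2) $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$.

(C.3) *The errors are iid with mean $0$ and variance $\sigma^2\in(0,\infty)$.*

*Then $\liminf_n\mathbf P(\beta\in\mathcal E_n)\ge1-\alpha$, and*
$$q_n-o_P(1)\ \le\ \hat q_n\ \le\ \big(q_n^2+\|T_n\|_n^2\big)^{1/2}+o_P(1).\tag{3.1}$$
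*The same holds if $\sum_j|u_j|$ is replaced, in both $\hat\beta_n$ and $\beta_n^*$, by any convex function $\rho:\mathbb R^p\to\mathbb R$.*

Thus, whenever the oracle region covers $\beta$, inconsistency costs asymptotically at most a factor $\sqrt2$ in the radius.

Next let $p$, $\beta$, the design and an integer $s\ge1$ depend on $n$. The error distribution stays fixed. Put
$$\bar p=\max(n,p),\qquad\lambda=\lambda_n/(2\sqrt n).$$

**Theorem 3.2** (COVERAGE IN HIGH DIMENSION). *Suppose that the following hold, with constants $M$, $\kappa\in(0,1]$, $\delta>0$ and $A>1$.*

(C.4) *For all $i,j$, we have $\sum_ix_{i,j}=0$, $\sum_ix_{i,j}^2\le n$ and $|x_{i,j}|\le M$. For some integers $m$ with $m/s\to\infty$, every $u$ with at most $m$ nonzero components satisfies $\kappa\|u\|\le\|u\|_n\le\|u\|/\kappa$.*

(C.5) *Condition (C.3) holds and $\mathbf E|\epsilon_1|^{4+\delta}<\infty$.*

(C.6) $\lambda\ge A\sigma\sqrt{2\log(\bar p/s)}$, $\ s(\lambda^2+\log\bar p)=o(n)$ *and* $\log\bar p=o(\sqrt n)$.

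(C.7) *$\sqrt n\beta=b+w$, where $b$ has exactly $s$ nonzero components and $\|w\|_n^2=o(\lambda\sqrt s)$. The smallest nonzero $|b_j|$, denoted $b_{\min}$, satisfies*
$$\frac{b_{\min}}{\lambda\sqrt s}\to\infty\qquad\text{or}\qquad b_{\min}>\Gamma_n\big(2\lambda+3\sigma\sqrt{\log\bar p}+\|\mathbf C_nw\|_\infty\big),$$
*where $\Gamma_n=\max_{|J|\le m}\|((\mathbf C_n)_{JJ})^{-1}\|_{\infty\to\infty}$.*

*Then:*

(a) $\liminf_n\mathbf P(\beta\in\mathcal E_n)\ge1-\alpha$.

(b) *$\hat q_n/q_n\to1$ in probability, and $q_n$ is of exact order $\lambda\sqrt s$.*

(c) *The coverage tends to $1-\alpha$ if $s=o(\lambda^2)$, and to $1$ if $s^3\lambda^2/n^2\to\infty$.*

Condition (C.4) is the sparse Riesz condition of [ZH08] for bounded, centered covariates. No irrepresentable condition is imposed, so the Lasso may select a wrong model with probability tending to one. Condition (C.6) allows penalties of the rate-optimal order $\sqrt{\log(\bar p/s)}$ (cf. [BLT18]). For the customary order $\lambda\asymp\sqrt{\log\bar p}$, its sparsity requirement is $s\log\bar p=o(n)$, which is exactly what makes the usual prediction error bound vanish. Condition (C.7) holds, with $w=0$, whenever $\beta$ has $s$ nonzero components and they stay away from zero.

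The second case of (c) shows that the theorem extends past the range in which the bootstrap is consistent even for the scalar $\|T_n\|_n$. By (b), the overcoverage there costs nothing to first order in the radius.

**Corollary 3.3** (UNIFORMITY AND TESTS). (a) *Assume (C.4)–(C.6), and let $\eta_n\downarrow0$. Let $\Theta_n$ consist of all $\beta=(b+w)/\sqrt n$ such that $b$ has $s$ nonzero components, $b_{\min}\ge\lambda\sqrt s/\eta_n$ and $\|w\|_n^2\le\eta_n\lambda\sqrt s$. Then*
$$\liminf_n\ \inf_{\beta\in\Theta_n}\mathbf P_\beta(\beta\in\mathcal E_n)\ge1-\alpha.$$

(b) *Consider the test that rejects $H_0:\beta_j=0$ for all $j\in J$ when no point of $\mathcal E_n$ satisfies $H_0$. Under $H_0$ and the conditions of either theorem, its rejection probability is at most $\alpha+o(1)$.*

When $\eta_n\lambda\sqrt s\ge1$, the set $\Theta_n$ admits coefficients of order $n^{-1/2}$, a case left open in [CL10]. Uniformly consistent estimation of the law of $T_n$ is then impossible in general, for the reason identified in [PL09]. Take $\mathbf C_n=I$, Gaussian errors and $\lambda=2\sigma\sqrt{\log n}$, and change one zero coefficient $\beta_j$ to $n^{-1/2}$. The two models are mutually contiguous, but $T_{n,j}$ tends to $0$ in one and to $-1$ in the other.

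The last result marks the limits of the two theorems.

**Proposition 3.4** (SHARPNESS). *Let $\eta>0$.*

(a) *There is a Lasso problem satisfying (C.1)–(C.3), with $\mathbf C$ having unit diagonal, in which the bootstrap Euclidean ball has coverage below $\eta$ for all large $n$. So do the basic, percentile and symmetric bootstrap intervals for $\beta_1$.*

(b) *There is a Lasso problem satisfying (C.1)–(C.3) in which $\mathbf P(\hat q_n/q_n>\sqrt2-\eta)>1-\eta$ for all large $n$.*

(c) *Theorem 3.2(a) is false if $o(\lambda\sqrt s)$ is replaced by $O(\lambda\sqrt s)$ in (C.7).*

**Remark:** Theorem 3.1 is pointwise in $\beta$, Theorem 3.2 restricts $\beta$ through (C.7), and $\lambda_n$ is nonrandom in both. Restrictions on $\beta$ are in general unavoidable for regions that adapt to the sparsity (cf. [NvdG13]). For $p\le n$, Lasso-centered regions that are valid for all $\beta$ are obtained in [ES18] from least favorable parameter values, without resampling.

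## 4 Proofs

Below, $C$ and $c$ are positive constants that do not depend on $n$, and inequalities are asserted for large $n$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the resample. By Markov's inequality, an event of joint probability $o(1)$ has $\mathbf P_*$-probability $o_P(1)$.

Let $X$ be the matrix with rows $n^{-1/2}x_i'$, so that $\|u\|_n=\|Xu\|$. Write $X_j$ for its columns, $X_J$ for its column submatrices, and $P_J$ for the orthogonal projection onto the range of $X_J$. The coordinate vectors are $\iota_j$, the vector of ones is $\mathbf 1_n$, and $d_2$ is the Mallows (quadratic Wasserstein) distance.

For a nonempty closed convex set $F$, let $\Pi$ be the Euclidean projection onto $F$, and put
$$U(z)=z-\Pi(z),\qquad g(z)=\tfrac12\|U(z)\|^2.$$
Recall that $U$ is 1-Lipschitz and equals $\nabla g$.

**Lemma 4.1.** *For all $z,\tilde z,t$,*
$$\|U(z)\|^2\le\|U(z+t)-t\|^2\le\|U(z)\|^2+\min\{\|t\|^2,\|t-U(z)\|^2\},\tag{4.1}$$
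$$\tfrac12\|U(\tilde z)-U(z)\|^2\le g(\tilde z)-g(z)-\langle U(z),\tilde z-z\rangle.\tag{4.2}$$

*Proof of Lemma 4.1.* Let $u=U(z)$ and $d=\Pi(z+t)-\Pi(z)$, so that $U(z+t)-t=u-d$. The variational inequalities of the two projections are $\langle u,d\rangle\le0$ and $\langle u-d+t,d\rangle\ge0$. The first gives $\|u-d\|\ge\|u\|$. Together they give, for $\gamma\in\{0,1\}$,
$$\|u-d\|^2-\|u\|^2\le2\langle t,d\rangle-\|d\|^2\le2\langle t-\gamma u,d\rangle-\|d\|^2\le\|t-\gamma u\|^2.$$
The right side of (4.2) exceeds the left by $-\langle u,\Pi(\tilde z)-\Pi(z)\rangle\ge0$. $\square$

In Lemmas 4.2–4.7 we assume (C.4)–(C.7). Let $S$ be the support of $b$, and put
$$R=s\lambda^2,\qquad\Delta=sR/n,\qquad t_0=Xw.$$
Of the condition on $w$, these lemmas use only $\|t_0\|^2=O(\sqrt R)$. By (C.6), $\lambda\to\infty$, and
$$s+\sqrt R=o(R),\qquad R=o(n),\qquad\Delta=o(s),\qquad s/\sqrt n=o(\sqrt R).\tag{4.3}$$
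The vector $\sqrt n\hat\beta_n$ minimizes $\frac12\|y-Xu\|^2+\lambda\|u\|_1$, where $y=Xb+t_0+\epsilon$. We take
$$F=\{v\in\mathbb R^n:\ X_j'v=\lambda\operatorname{sgn}(b_j)\text{ for }j\in S,\ \ |X_j'v|\le\lambda\text{ for }j\notin S\}.$$
Lemma 4.2 shows that $F\neq\emptyset$. Let $J(z)=\{j:|X_j'\Pi(z)|=\lambda\}$, a set that contains $S$. Since $U(z)$ lies in the normal cone of the polyhedron $F$ at $\Pi(z)$, there is a vector $a(z)$ supported on $J(z)$ with
$$U(z)=Xa(z),\qquad a_j(z)\,X_j'\Pi(z)\ge0\quad\text{for }j\notin S.\tag{4.4}$$
In particular $\mathbf 1_n'U(z)=0$, because the columns of $X$ are centered.

Define the seminorms $\nu_k(z)=k^{-1/2}\max_{|J|\le k}\|X_J'z\|$. They are nonincreasing in $k$, and for $k\le m$,
$$\nu_k(z)\le\min\{\|z\|/(\kappa\sqrt k),\ M\|z\|_1/\sqrt n\}.\tag{4.5}$$
The next lemma adapts arguments of [ZH08] and [BRT09].

**Lemma 4.2.** *Fix $\theta\in(0,1)$ and an integer $K\ge1$, and let $k=Ks$. For large $n$, the set $F$ is nonempty, and $\nu_k(z)\le\theta\lambda$ implies*
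$$\|U(z)\|\le\frac{3\lambda\sqrt k}{\kappa},\qquad|J(z)|\le\frac{9k}{(1-\theta)^2\kappa^4},$$
$$\|a(z)\|_\infty\le\min\{C\sqrt R,\ \Gamma_n(\lambda+\|X'z\|_\infty)\}.$$
*If also $\|a(z)\|_\infty<b_{\min}$, the Lasso fit for the response $Xb+z$ is $Xb+U(z)$.*

*Proof of Lemma 4.2.* Let $\mathcal D$ be the subdifferential of $\|\cdot\|_1$ at $b$. Its support function is
$$\vartheta(a)=\sum_{j\in S}\operatorname{sgn}(b_j)a_j+\sum_{j\notin S}|a_j|.$$
Let $J_0$ consist of $S$ and the indices of the $k$ largest $|X_j'z|$ (all indices, if $p\le k$). Then $\|X_{J_0}'z\|\le\lambda\sqrt{2k}$, and $|X_j'z|\le\theta\lambda$ off $J_0$. Hence, for all $a\in\mathbb R^p$,
$$\langle z,Xa\rangle-\lambda\vartheta(a)\le3\lambda\sqrt k\,\|a_{J_0}\|-(1-\theta)\lambda\|a_{J_0^c}\|_1.$$
Split $J_0^c$ into blocks $J_1,J_2,\dots$ of size $l=m-2k$, in decreasing order of $|a_j|$. Then $\sum_{i\ge2}\|a_{J_i}\|\le\|a_{J_0^c}\|_1/\sqrt l$, so (C.4) gives
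$$\|Xa\|\ge\kappa\|a_{J_0}\|-\|a_{J_0^c}\|_1/(\kappa\sqrt l).$$
As $k/l\to0$, we obtain $\langle z,Xa\rangle-\lambda\vartheta(a)\le\varrho\|Xa\|$ for all $a$, with $\varrho=3\lambda\sqrt k/\kappa$.

Thus the compact convex set $\{\lambda\zeta-X'z+X'v:\zeta\in\mathcal D,\ \|v\|\le\varrho\}$ has a nonnegative support function, and so contains $0$. This means that $z-v\in F$ for some $\|v\|\le\varrho$. The first bound follows, and the case $z=0$ shows that $F\ne\emptyset$.

If $J\subset J(z)$ and $k\le|J|\le m$, then
$$\lambda\sqrt{|J|}=\|X_J'(z-U(z))\|\le\theta\lambda\sqrt{|J|}+\varrho/\kappa.$$
Hence $|J|\le k_1:=9k/((1-\theta)^2\kappa^4)$. Since $k\le k_1=o(m)$, the set $J(z)$ has no subset of size $\lfloor k_1\rfloor+1$. This is the second bound.

The third follows from $\|a(z)\|\le\varrho/\kappa$ and from $X_J'X_Ja_J(z)=X_J'z-X_J'\Pi(z)$ with $J=J(z)$.

Finally, if $\|a(z)\|_\infty<b_{\min}$, then $b+a(z)$ has the signs of $b$ on $S$. By (4.4), its residual $\Pi(z)$ then satisfies the Karush–Kuhn–Tucker conditions. $\square$

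Choose constants
$$\sigma<\sigma_1<\sigma_2<\min(A,1.05)\,\sigma,\qquad\sigma_2/(A\sigma)<\theta_0<\theta<1.$$
By (C.6), we can also choose $D=D_n$ with
$$n^{1/4}+s\lambda/\sqrt n=o(D),\qquad D\big(\sqrt{\log\bar p}+\lambda^{-1}\log n\big)=o(\sqrt n).\tag{4.6}$$
Let $\mathcal P$ be the convex class of laws on $[-D,D]$ with second moment at most $\sigma_1^2$. They need not have mean zero. In Lemmas 4.3–4.6, $Z\in\mathbb R^n$ has iid components with law $Q$, and all bounds are uniform over $Q\in\mathcal P$.

**Lemma 4.3.** *We have $\mathbf P(\|X'Z\|_\infty>1.5\,\sigma\sqrt{\log\bar p})\to0$. For a sufficiently large fixed $K$,*
$$\mathbf P(\nu_{Ks}(Z)>\theta_0\lambda)\le n^{-10}.$$

*Proof of Lemma 4.3.* Since $X'\mathbf 1_n=0$, the variable $\xi_j=X_j'Z$ is a sum of independent centered terms. Their total variance is at most $\sigma_1^2$, and each is bounded by $\omega=2MD/\sqrt n=o(1/\sqrt{\log\bar p})$. Bernstein's bound gives
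$$\mathbf Ee^{u\xi_j}\le e^{\sigma_2^2u^2/2}\qquad\text{for }|u|\le2\sqrt{\log\bar p}/\sigma.$$
Hence $\mathbf P(|\xi_j|>1.5\sigma\sqrt{\log\bar p})\le2\bar p^{\,-1.02}$, which proves the first claim.

Now take $u=\sqrt{2\log(\bar p/s)}/\sigma_2$ and $\lambda_1=\sigma_2^2u$. From $x_+^2\le2u^{-2}e^{ux}$ we get $\mathbf E(|\xi_j|-\lambda_1)_+^2\le4u^{-2}s/\bar p$. Therefore, for $k=Ks$,
$$\mathbf E\nu_k(Z)\le\lambda_1+\Big(k^{-1}\sum_j\mathbf E(|\xi_j|-\lambda_1)_+^2\Big)^{1/2}\le\lambda_1+2/u\le(\theta_0-c)\lambda,$$
with $c$ independent of $K$.

We use Theorem 1.1 of [KR05]. Let $Y$ be the supremum of countably many sums $\sum_if_i(Z_i)$, whose terms are centered and bounded by $\omega$ in absolute value, and whose variances are at most $V$. Then
$$\mathbf P(Y\ge\mathbf EY+x)\le\exp\{-x^2/(2V+4\omega\mathbf EY+3\omega x)\}.$$
The variable $\nu_k(Z)$ is the supremum of $k^{-1/2}\langle Xa,Z-\mathbf EZ\rangle$ over a countable dense set of $k$-sparse unit vectors $a$. So the inequality applies with the above $\omega$ and $V=\sigma_1^2/(\kappa^2k)$.

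For $x=c\lambda$ it gives the bound $\exp\{-c'\min(k\lambda^2,\lambda/\omega)\}$, with $c'$ independent of $K$. Now $k\lambda^2\ge2K\sigma^2s\log(\bar p/s)\ge2K\sigma^2\log n$, and $\lambda/(\omega\log n)\to\infty$ by (4.6). $\square$

Fix this $K$ and write $\nu=\nu_{Ks}$. By (C.4), $(P_J)_{ii}\le M^2|J|/(n\kappa^2)$ when $|J|\le m$. So Lemma 4.2 provides $h=Cs/n$ such that
$$\nu(z)\le\theta\lambda\quad\Longrightarrow\quad\max_i(P_{J(z)})_{ii}\le h,\quad\|U(z)\|\le C\sqrt R,\quad\|U(z)\|_\infty\le C\sqrt{hR}.\tag{4.7}$$
The last bound uses $U(z)=P_{J(z)}U(z)$. Put $H(z)=h$ if $\nu(z)\le\theta_0\lambda$, and $H(z)=1$ otherwise.

**Lemma 4.4.** *Let $t\in\{0,t_0\}$ and $z,z^{(1)},z^{(2)}\in[-D,D]^n$. Suppose that each of $z^{(1)},z^{(2)}$ differs from $z$ in at most two components, and that $z^{(2)}-z^{(1)}=\eta\iota_j$ with $\eta>0$. Then $d=U(z^{(2)}+t)-U(z^{(1)}+t)$ satisfies*
$$\|d\|_\infty\le H(z)\eta,\qquad\|d\|^2\le H(z)\eta^2,\qquad d_j\ge(P_S)_{jj}\,\eta.$$

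*Proof of Lemma 4.4.* We use the piecewise affine structure of $\Pi$, as in [TT12]. The points $x$ with given $J(x)=J$ and given $X_J'\Pi(x)$ form a convex set, the sum of the relative interior of a face and its normal cone. On this set $U(x)-P_Jx$ is constant, by (4.4).

These sets cut the segment from $z^{(1)}+t$ to $z^{(2)}+t$ into finitely many intervals. So $d/\eta$ is an average of vectors $P_{J(x)}\iota_j$ with $x$ on the segment. The lower bound follows from $J(x)\supset S$.

If $\nu(z)\le\theta_0\lambda$, then (4.5) shows that on the segment
$$\nu(x)\le\theta_0\lambda+4MD/\sqrt n+\|t_0\|/(\kappa\sqrt s)\le\theta\lambda.$$
Thus in all cases the diagonal entries of $P_{J(x)}$ are at most $H(z)$. For an orthogonal projection $P$, we have $|P_{ij}|\le(P_{ii}P_{jj})^{1/2}$ and $\|P\iota_j\|^2=P_{jj}$. The upper bounds follow. $\square$

Define
$$\mu(Q)=\mathbf Eg(Z),\qquad\tau(Q)=\mathbf EU(Z),\qquad r(z)=U(z+t_0)-t_0.$$
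Part (iv) below plays the role that the second order Stein formula of [BZ21] plays for Gaussian errors.

**Lemma 4.5.** *With $\tau=\tau(Q)$:*

(i) $\mathbf E\|U(Z)-\tau\|^2\le Cs$ *and* $\mathbf E\langle U(Z),Z\rangle\le Cs$.

(ii) $\kappa\sqrt R\le\|\tau\|\le C\sqrt R$, $\ \|\tau\|_\infty=o(\sqrt R)$ *and* $\mathbf 1_n'\tau=0$.

(iii) $\operatorname{Var}\big(g(Z)-\langle\tau,Z\rangle\big)\le C\big(s+s^2n^{-1}\mathbf EZ_1^4\big)$.

(iv) *If $\mathbf E\psi(Z_1)=0$, then* $\mathbf E\big|\sum_i\psi(Z_i)r_i(Z)\big|\le C(s+\sqrt R)\,(\mathbf E\psi(Z_1)^2)^{1/2}$.

*Proof of Lemma 4.5.* Let $Z^i$ be $Z$ with component $i$ set to zero, and define $Z^{ij}$ likewise. Write $H=H(Z)$ and $B=\{\nu(Z)>\theta_0\lambda\}$. Then $H\le h+1_B$, $\mathbf P(B)\le n^{-10}$ and $D^2\le n$. We use the Efron–Stein inequality in the form
$$\operatorname{Var}f(Z)\le\sum_i\mathbf E(f(Z)-f(Z^i))^2.$$

(i) Apply this to each component of $U$. By Lemma 4.4, $\mathbf E\|U(Z)-\tau\|^2\le\sum_i\mathbf EHZ_i^2\le Cs$. Since $\mathbf 1_n'U=0$ and $Z_i$ is independent of $Z^i$,
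$$\mathbf E\langle U(Z),Z\rangle=\sum_i\mathbf E\big[(U_i(Z)-U_i(Z^i))(Z_i-\mathbf EZ_i)\big]\le\sum_i\mathbf E\big[H|Z_i||Z_i-\mathbf EZ_i|\big]\le Cs.$$

(ii) We have $X_S'\tau=\mathbf EX_S'Z-\lambda\operatorname{sgn}(b_S)=-\lambda\operatorname{sgn}(b_S)$. This vector has norm $\sqrt R$, so $\|\tau\|\ge\kappa\sqrt R$. For $t\in\{0,t_0\}$, the bounds (4.7) apply to $Z+t$ off $B$. On $B$, we have $\|U(Z+t)\|\le\|U(0)\|+\|Z+t\|\le Cn$. This gives the upper bounds, and also $\mathbf E\|r(Z)\|^2\le CR$. The last claim follows from $\mathbf 1_n'U=0$.

(iii) The function $f(z)=g(z)-\langle\tau,z\rangle$ has gradient $U-\tau$. So Lemma 4.4 gives
$$|f(Z)-f(Z^i)|\le|U_i(Z^i)-\tau_i|\,|Z_i|+HZ_i^2/2.$$
The two factors in the first term are independent, and
$$\sum_i\mathbf E(U_i(Z^i)-\tau_i)^2\le2\mathbf E\|U(Z)-\tau\|^2+2\sum_i\mathbf EH^2Z_i^2\le Cs.$$
Also $\sum_i\mathbf EH^2Z_i^4\le nh^2\mathbf EZ_1^4+1$. Now apply the Efron–Stein inequality.

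(iv) Write $\psi_i=\psi(Z_i)$, and scale so that $\mathbf E\psi_i^2=1$. First,
$$\sum_i\mathbf E\big[|\psi_i||r_i(Z)-r_i(Z^i)|\big]\le\sum_i\mathbf E\big[H|\psi_iZ_i|\big]\le Cs.$$
It remains to bound the second moment of $\sum_i\psi_ir_i(Z^i)$. The diagonal terms add up to
$$\sum_i\mathbf Er_i(Z^i)^2\le2\mathbf E\|r(Z)\|^2+2\sum_i\mathbf EH^2Z_i^2\le CR.$$
For $i\ne j$,
$$\mathbf E\big[\psi_i\psi_jr_i(Z^i)r_j(Z^j)\big]=\mathbf E\big[\psi_i\psi_j\{r_i(Z^i)-r_i(Z^{ij})\}\{r_j(Z^j)-r_j(Z^{ij})\}\big],$$
because each of the three added terms vanishes on integrating over $Z_i$ or over $Z_j$. By Lemma 4.4, the right side is at most
$$\mathbf E\big[H^2|\psi_iZ_i||\psi_jZ_j|\big]\le h^2\sigma_1^2+D^2\mathbf P(B)^{1/2}.$$
Summing over $i\neq j$ gives at most $Cs^2$. $\square$

The next lemma is a Lindeberg-type interpolation. Its key feature is that the upper and lower curvature bounds have the same order.

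**Lemma 4.6.** *For $Q_0,Q_1\in\mathcal P$, there is a function $\varphi$ on $[-D,D]$ with Lipschitz derivative such that*
$$\mu(Q_1)-\mu(Q_0)=\int\varphi\,d(Q_1-Q_0),\qquad s\le\varphi''\le Cs\ \text{ a.e.},\qquad|\varphi'(0)|\le Cs.$$

*Proof of Lemma 4.6.* For $Q\in\mathcal P$, let $\varphi_Q(v)=\sum_i\mathbf Eg(Z^i+v\iota_i)$. Then $\varphi_Q'(v)=\sum_i\mathbf EU_i(Z^i+v\iota_i)$. By Lemma 4.4, the difference quotients of $\varphi_Q'$ lie between $\operatorname{tr}P_S=s$ and $n\mathbf EH(Z)\le Cs$. Moreover $\int\varphi_Q'\,dQ=\mathbf E\,\mathbf 1_n'U(Z)=0$, so $|\varphi_Q'(0)|\le Cs\,\mathbf E|Z_1|\le Cs$.

For $x\in[0,1]$, let $Q_x=(1-x)Q_0+xQ_1\in\mathcal P$. The polynomial $x\mapsto\mu(Q_x)$ has derivative $\int\varphi_{Q_x}\,d(Q_1-Q_0)$. Take $\varphi=\int_0^1\varphi_{Q_x}\,dx$. $\square$

By (C.5), $\mathbf P(\max_i|\epsilon_i|>n^{1/4})\to0$. In the high-dimensional arguments we may therefore replace $\epsilon_i$ by $\epsilon_i1(|\epsilon_i|\le n^{1/4})$, and we do so without changing notation.

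Let $Q_0\in\mathcal P$ be the law of the truncated error. Let $r=r(\epsilon)$, and let $Q_1$ be the empirical law of the numbers $\epsilon_i-r_i$, which will turn out to be the residuals. Write $\mu_k=\mu(Q_k)$ and $\tau_k=\tau(Q_k)$ for $k=0,1$.

**Lemma 4.7** (LASSO RESIDUALS ARE CONSERVATIVE). *With probability tending to one, $Q_1\in\mathcal P$ and*
$$c\Delta-O_P(s/\sqrt n)\ \le\ \mu_1-\mu_0\ \le\ C\Delta+O_P(s/\sqrt n).\tag{4.8}$$
*Further, $Q_1$ converges to the original error law in $d_2$, in probability, and*
$$\int x^4\,dQ_1=O_P(1)+o_P(R^2/n).$$

*Proof of Lemma 4.7.* By (4.1) and Lemma 4.5, $\|r\|\ge\|U(\epsilon)\|\ge\kappa\sqrt R-O_P(\sqrt s)$. Together with Lemma 4.3 and (4.7), this shows that with probability tending to one
$$c\sqrt R\le\|r\|\le C\sqrt R,\qquad\|r\|_\infty\le C\sqrt{hR}+\|t_0\|=o(\min\{D,\sqrt R\}).\tag{4.9}$$
Let $\tilde Q$ be the empirical law of the $\epsilon_i$. Then $d_2(Q_1,\tilde Q)^2\le\|r\|^2/n=o_P(1)$ and $\sum_ir_i^4=o_P(R^2)$. All the claims except (4.8) now follow from the law of large numbers.

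Take $\varphi$ from Lemma 4.6. It depends on the data, so each bound below is made uniformly in $\varphi$. We have
$$\mu_1-\mu_0=\int\varphi\,d(\tilde Q-Q_0)-\frac1n\sum_i\varphi'(\epsilon_i)r_i+\frac1n\sum_i\big\{\varphi(\epsilon_i-r_i)-\varphi(\epsilon_i)+\varphi'(\epsilon_i)r_i\big\}.$$
The third term lies between $s\|r\|^2/(2n)$ and $Cs\|r\|^2/n$. By (4.9), it lies between $c\Delta$ and $C\Delta$.

For the first term, write
$$\varphi(x)=\varphi(0)+\varphi'(0)x+\int_0^D\big\{(x-v)_+\varphi''(v)+(-x-v)_+\varphi''(-v)\big\}\,dv.$$
The first term is therefore at most $CsY$ in absolute value, where
$$Y=\Big|\int x\,d(\tilde Q-Q_0)\Big|+\sum_\pm\int_0^\infty\Big|\int(\pm x-v)_+\,d(\tilde Q-Q_0)(x)\Big|\,dv.$$
By (C.5), $\mathbf E(|\epsilon_1|-v)_+^2\le C\min(1,v^{-2-\delta})$. The square root of this bound is integrable, so $\mathbf EY\le C/\sqrt n$.

For the second term, $\sum_ir_i=0$ gives
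$$\sum_i\varphi'(\epsilon_i)r_i=\int_{-D}^D\varphi''(v)W(v)\,dv,\qquad W(v)=\sum_i\{1(\epsilon_i>v)-\mathbf P(\epsilon_1>v)\}\,r_i.$$
By Lemma 4.5(iv), (C.5) and (4.3),
$$\mathbf E\int|W(v)|\,dv\le C(s+\sqrt R)\int\{\mathbf P(\epsilon_1>v)\mathbf P(\epsilon_1\le v)\}^{1/2}\,dv=o(R).$$
So the second term is $o_P(\Delta)$, and it is absorbed by the third. $\square$

*Proof of Theorem 3.1.* Put $\xi_n=\mathbf C_n^{-1/2}X'\epsilon$ and $\xi_n^*=\mathbf C_n^{-1/2}X'e^*$. For $z\in\mathbb R^p$, let $U_n(z)$ minimize
$$v\mapsto\tfrac12\|z-v\|^2+\tfrac12\lambda_n\big\{\rho(\beta+n^{-1/2}\mathbf C_n^{-1/2}v)-\rho(\beta)\big\}.$$
Completing the square in the original and bootstrap criteria gives
$$t_n:=\mathbf C_n^{1/2}T_n=U_n(\xi_n),\qquad\mathbf C_n^{1/2}T_n^*=U_n(t_n+\xi_n^*)-t_n.$$
The penalty term converges pointwise to the support function of the compact convex set $F=\frac12\lambda_0\mathbf C^{-1/2}\partial\rho(\beta)$. By Moreau's decomposition, the limiting criterion has the unique minimizer $U(z)=z-\Pi(z)$ for this $F$. By convexity, $U_n(z_n)\to U(z)$ whenever $z_n\to z$. Hence $U_n\to U$ uniformly on compact sets.

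By Lindeberg's theorem, $\xi_n\Rightarrow Z\sim N(0,\sigma^2I)$, and so $T_n=O_P(1)$. It follows that the empirical law of the centered residuals converges to the error law in $d_2$, in probability. Coupling the $e_i^*$ with errors, as in [Fre81], shows that the conditional law of $\xi_n^*$ converges in probability to that of $Z$. Thus, with $Z^*$ an independent copy of $Z$,
$$\big(\mathbf C_n^{1/2}T_n,\ \mathbf C_n^{1/2}T_n^*\big)\Rightarrow\big(U(Z),\ U(U(Z)+Z^*)-U(Z)\big).\tag{4.10}$$
Moreover, by (4.1),
$$\|U(\xi_n^*)\|-o_P(1)\le\|T_n^*\|_n\le\big(\|U(\xi_n^*)\|^2+\|T_n\|_n^2\big)^{1/2}+o_P(1).$$
The distribution function of $\|U(Z)\|=\operatorname{dist}(Z,F)$ is strictly increasing on $[0,\infty)$. It has no jump in $(0,\infty)$, since boundaries of convex sets are Lebesgue null. So $q_n$ converges to its $(1-\alpha)$-quantile $q$, and (3.1) follows.

If $q>0$, the coverage claim follows from (3.1) and continuity at $q$. If $q=0$, then $\mathbf P(Z\in F)\ge1-\alpha$, which forces $\lambda_0>0$. In this case
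$$\mathbf P(\beta\in\mathcal E_n)\ge\mathbf P(T_n=0)=\mathbf P\big(X'\epsilon\in\lambda\,\partial\rho(\beta)\big)\to\mathbf P(Z\in F).\qquad\square$$

*Proof of Theorem 3.2.* We return to the notation of Lemmas 4.2–4.7.

*Step 1: the two estimators.* With probability tending to one, $\nu(\epsilon+t_0)\le\theta\lambda$ and $\|X'\epsilon\|_\infty\le1.5\sigma\sqrt{\log\bar p}$. Lemma 4.2 and (C.7) then give
$$t:=X(\sqrt n\hat\beta_n-b)=U(\epsilon+t_0),\qquad XT_n=t-t_0=r.$$
Hence $Q_1$ is the empirical law of the residuals. Also
$$\|t\|\le C\sqrt R,\qquad\|X't\|_\infty\le\lambda+1.5\sigma\sqrt{\log\bar p}+\|\mathbf C_nw\|_\infty.$$

Since $X'\mathbf 1_n=0$, centering the residuals does not affect $\beta_n^*$. We may therefore take $y^*=Xb+t+Z^*$, where $Z^*$ has iid components with law $Q_1$ given the data.

Apply Lemma 4.3 to $Q_1$ and use (4.5). For a large fixed $K'\ge K$, with probability tending to one,
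$$\nu_{K's}(t+Z^*)\le\theta_0\lambda+C\lambda/\sqrt{K'}\le\theta\lambda,\qquad\|X'Z^*\|_\infty\le1.5\sigma\sqrt{\log\bar p}.$$
Lemma 4.2 with $K'$, together with (C.7), gives $XT_n^*=U(t+Z^*)-t$. By (4.1), with probability tending to one,
$$g(\epsilon)\le\tfrac12\|T_n\|_n^2\le g(\epsilon)+\tfrac12\|t_0\|^2,\tag{4.11}$$
$$g(Z^*)\le\tfrac12\|T_n^*\|_n^2\le g(Z^*)+\tfrac12\|t-U(Z^*)\|^2.\tag{4.12}$$

*Step 2: normal approximations.* Condition on the data. Apply (4.2) with $\tilde z=Z^*$ and with $z=Z$ an independent vector with law $Q_0^{\otimes n}$, and take expectations. Since $\mathbf 1_n'\tau_0=0$, the term $\langle U(Z),Z^*\rangle$ has mean zero. Jensen's inequality, Lemma 4.5(i), (4.8) and (4.3) give
$$\tfrac12\|\tau_1-\tau_0\|^2\le\mu_1-\mu_0+Cs=O_P(s).\tag{4.13}$$
Put $v_n=\sigma\|\tau_0\|$, which is of exact order $\sqrt R$. By (4.13), $\|\tau_1\|/\|\tau_0\|\to1$ in probability.

The unit vectors $u=\tau_k/\|\tau_k\|$ satisfy $\mathbf 1_n'u=0$ and $\|u\|_\infty\to0$, by Lemma 4.5(ii). For iid $Z_i$ with the original error law, Lindeberg's theorem gives $\langle u,Z\rangle\Rightarrow N(0,\sigma^2)$ along any such sequence of vectors. By componentwise coupling, changing the law of the $Z_i$ to $Q_k$ moves the law of $\langle u,Z\rangle$, in $d_2$, by at most the $d_2$ distance between $Q_k$ and the error law. That distance is $o_P(1)$. Hence $\langle\tau_0,\epsilon\rangle/v_n\Rightarrow N(0,1)$, and the conditional law of $\langle\tau_1,Z^*\rangle/v_n$ tends to $N(0,1)$ in probability.

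The variance in Lemma 4.5(iii) is $O(s)$ for $Q_0$. For $Q_1$ it is $O_P(s)+o_P(\Delta^2)$, by Lemma 4.7. Since $s=o(R)$,
$$\frac{g(\epsilon)-\mu_0}{v_n}\Rightarrow N(0,1),\qquad g(Z^*)=\mu_1+\langle\tau_1,Z^*\rangle+o_P(\sqrt R+\Delta).\tag{4.14}$$

*Step 3: conclusion.* By (C.7), $\|t_0\|^2=o(\sqrt R)$. So (4.11) and (4.14) give
$$\big(\tfrac12\|T_n\|_n^2-\mu_0\big)/v_n\Rightarrow N(0,1).\tag{4.15}$$
Take conditional quantiles in the left inequality of (4.12), and use (4.14), (4.8) and (4.3). With probability tending to one,
$$\begin{aligned}\tfrac12\hat q_n^2&\ge\mu_1+v_n\Phi^{-1}(1-\alpha)-o_P(\sqrt R+\Delta)\\&\ge\mu_0+v_n\Phi^{-1}(1-\alpha)+c\Delta-o_P(\sqrt R).\end{aligned}$$
Together with (4.15), this proves (a). It also proves the second case of (c), because $\Delta/\sqrt R=s^{3/2}\lambda/n$.

Next, by Lemma 4.5(i) and (4.13),
$$\|t-U(Z^*)\|\le\|t_0\|+\|U(\epsilon)-\tau_0\|+\|\tau_0-\tau_1\|+\|\tau_1-U(Z^*)\|=o(R^{1/4})+O_P(\sqrt s).$$
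Hence (4.12), (4.14) and (4.8) give
$$\tfrac12\|T_n^*\|_n^2=\mu_0+\langle\tau_1,Z^*\rangle+o_P(\sqrt R)+O_P(s).\tag{4.16}$$
Since $2\mu_0=\|\tau_0\|^2+O(s)$, both $\|T_n\|_n$ and $\|T_n^*\|_n$ equal $\|\tau_0\|(1+o_P(1))$. This proves (b).

If $s=o(\lambda^2)$, then $s=o(\sqrt R)$. Now (4.16) gives $\frac12\hat q_n^2=\mu_0+v_n\{\Phi^{-1}(1-\alpha)+o_P(1)\}$, and the first case of (c) follows from (4.15). $\square$

*Proof of Corollary 3.3.* For (a), apply Theorem 3.2 along a sequence $\beta\in\Theta_n$ whose coverage is within $1/n$ of the infimum. For (b), a false rejection implies $\beta\notin\mathcal E_n$. $\square$

*Proof of Proposition 3.4.* In (a) and (b) we take $\sigma=1$ and a constant $\lambda=\lambda_0/2$. Let $L$ be a square matrix with $L'L=\mathbf C$. Cycling through the rows of $\sqrt pL$ gives a design satisfying (C.1). By rotation invariance of $Z$ and $Z^*$, the limit (4.10) also holds for $(LT_n,LT_n^*)$, with $F=\{v:L'v\in\lambda\,\partial\|\beta\|_1\}$.

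(a) Let $p=d+2$ and $\beta=(1,1,0,\dots,0)'$. Let $L$ have the unit columns $\iota_1$, $\iota_2$, and $(\iota_1+\iota_2)/2+\iota_j/\sqrt2$ for $j\ge3$. Then
$$F=\{\lambda\}^2\times[-2\sqrt2\lambda,0]^d.$$
So $U$ acts on each of the last $d$ components through one scalar map $u$, and $u(x)\to x_+$ as $\lambda\to\infty$. For independent standard normal $\zeta,\zeta^*$, put
$$\gamma_1=\mathbf Eu(\zeta),\qquad\gamma_2=\mathbf E\big[u(u(\zeta)+\zeta^*)-u(\zeta)\big].$$
As $\lambda\to\infty$, we have $\gamma_1\to\mathbf E\zeta_+$ and $\gamma_2\to\mathbf E(\zeta_++\zeta^*)_-\in(0,\mathbf E\zeta_+)$. Fix $\lambda$ and $\gamma$ with $0<\gamma_2<\gamma<\gamma_1$.

If $v=La$, then $a_j=\sqrt2v_j$ for $j\ge3$, and $a_k=v_k-2^{-1/2}\sum_{j\ge3}v_j$ for $k=1,2$. Let $n\to\infty$ and then $d\to\infty$. By the law of large numbers, $\|T_n\|/d$ and $\sqrt2|T_{n,1}|/d$ tend to $\gamma_1$ in probability, while their bootstrap versions tend to $\gamma_2$.

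So, for a large fixed $d$ and all large $n$, the following hold together with probability above $1-\eta$:

- The bootstrap ball has radius at most $\gamma d/\sqrt n$, while $\|T_n\|>\gamma d$.
- The three intervals lie within $\hat\beta_{n,1}\pm\gamma d/\sqrt{2n}$, while $|T_{n,1}|>\gamma d/\sqrt2$.

On this event none of the regions covers.

(b) Let $\mathbf C=I$ and $\beta=0$. Then $U$ applies the soft thresholding map $u$ at level $\lambda$ to each component. Put
$$\gamma_1=\mathbf Eu(\zeta)^2,\qquad\gamma_2=\mathbf E\big[u(u(\zeta)+\zeta^*)-u(\zeta)\big]^2.$$
Restricting to the disjoint events $\{u(\zeta)=0\}$ and $\{0<|u(\zeta)|\le\lambda/2,\ |\zeta^*|\le\lambda/2\}$ gives
$$\gamma_2\ge\mathbf P(|\zeta|\le\lambda)\,\gamma_1+\mathbf P(|\zeta^*|\le\lambda/2)\,\mathbf E\big[u(\zeta)^2\,1(|u(\zeta)|\le\lambda/2)\big]=(2-o(1))\gamma_1$$
as $\lambda\to\infty$. Fix a large $\lambda$. As $n\to\infty$ and then $p\to\infty$, the law of large numbers gives $\hat q_n/q_n\to(\gamma_2/\gamma_1)^{1/2}$ in probability.

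(c) Take a trigonometric design with $\mathbf C_n=I$ and $p=\lfloor n/2\rfloor$. Let $s=1$, $\lambda=2\sigma\sqrt{\log n}$ and $b=\sqrt n\,\iota_1$. Let $w$ have $w_1=0$, components in $[0,1]$, and $\|w\|^2=\lambda=\sqrt R$. Steps 1 and 2 of the proof of Theorem 3.2 remain valid.

By Lemma 4.3, with probability tending to one $t=U(\epsilon+t_0)=U(\epsilon)=(X_1'\epsilon-\lambda)X_1$. Consequently,
$$\|T_n\|_n^2=2g(\epsilon)+\lambda,\qquad\|T_n^*\|_n^2=2g(Z^*)$$
with probability tending to one, and $v_n/(\sigma\lambda)\to1$ by Lemma 4.5(i). By (4.8) and (4.14), the coverage tends to $\Phi\big(\Phi^{-1}(1-\alpha)-1/(2\sigma)\big)<1-\alpha$. $\square$
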